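# One Set of Weights: Rigidity of Retentive Scoring Rules

Claude

*Autonomous unpublished manuscript*

A retentive scoring rule compares a guru's forecast with her follower's, and makes honesty optimal for both. Ben-Sasson and Saig [ECCC 2017] proved that every *analytic* rule of this kind is *symmetric*: it grades both parties by the same proper scoring rule and takes the difference. We ask which rules are symmetric when no regularity is assumed, not even measurability. There are three results.

First, we give an exact characterization. On $n+1$ outcomes, a rule is symmetric up to tie-breaking if and only if it is anonymous and the forecasts $Q$ for which it is differentiable at $(Q,Q)$ form a set of Hausdorff dimension greater than $n-2$. The reason is a unique continuation principle: in every other anonymous rule, these forecasts are critical points of a non-constant harmonic function. For anonymous rules, smoothness at a *single* interior point $(Q,Q)$ also forces symmetry.

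Second, we drop anonymity. A continuous rule is symmetric as soon as it is differentiable at $(Q,Q)$ for all $Q$ outside a set of $\sigma$-finite $(n-1)$-dimensional measure. Explicit examples show that both thresholds are tight.

Third, we show that symmetry is necessary for monotonicity. Any rule that is not symmetric up to tie-breaking sometimes lowers an honest guru's expected score when she learns more.

## 1. Introduction

The demand that both sides of a deal be measured alike is ancient: *"Thou shalt not have in thy bag divers weights, a great and a small" [Deuteronomy 25:13]*. An inspector who enforces it would like to know how much of the bag has to be searched.

A similar question arises when users judge an automated predictor by comparing its forecasts with their own. Ben-Sasson and Saig [BS17, BS19] axiomatized such comparisons, and showed that an analytic comparison must use one set of weights for both parties. Analyticity, however, excludes thresholds, bets and finite menus of rewards. It also constrains the rule at every pair of forecasts.

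Our main contribution is to show that, for an anonymous rule, very little needs to be inspected. Its behavior near one point of agreement can certify symmetry on the whole domain, however rough the rule is elsewhere.

**Roadmap** Section 1.1 recalls the model and Section 1.2 states the characterization. Section 1.3 relates symmetry to the value of knowledge, and Section 1.4 shows that the thresholds are tight. Sections 1.5 and 1.6 discuss earlier work and open questions.

### 1.1. The retentive scoring model

Let $\mathcal X=\{0,\dots,n\}$ with $n\ge1$. We identify a distribution $P$ on $\mathcal X$ with $(p_1,\dots,p_n)\in\mathbb R^n$. Forecasts belong to a convex set $\mathcal P$ of distributions with non-empty interior $\Omega\subset\mathbb R^n$ (for other domains see Remark 2.1). Writing a distribution $R$ in place of an outcome $\omega$ denotes expectation over $\omega\sim R$. A function $s:\mathcal P\times\mathcal X\to\mathbb R$ is a *proper scoring rule* if $s(P,R)\le s(R,R)$ for all $P,R\in\mathcal P$.

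**Definition 1.1** (Retentive Scoring Rule, [BS17])**.** *A function $\mathcal S:\mathcal P\times\mathcal P\times\mathcal X\to\mathbb R$ is* retentive *if for all $P,Q,R\in\mathcal P$ and $\omega\in\mathcal X$:*

$$\mathcal S(P,P,\omega)=-1,\qquad \mathcal S(P,R,R)\le \mathcal S(P,Q,R)\le \mathcal S(R,Q,R).\tag{1.1}$$

The guru reports $P$ and wants a high score. The follower reports $Q$ and wants a low one.

**Definition 1.2** (Symmetric Rules)**.** *A retentive rule is* symmetric *if some proper scoring rule $s$ satisfies*

$$\mathcal S(P,Q,\omega)=s(P,\omega)-s(Q,\omega)-1\tag{1.2}$$

*for all $P,Q,\omega$. It is* essentially symmetric *if some proper $s$ satisfies (1.2) for all $\omega$ and all $P,Q\in\Omega$ at which $s$ is continuous.*

A proper rule is continuous almost everywhere, and its interior jumps occur where the forecaster is indifferent between different score vectors. Some allowance for such ties is unavoidable. For example, on two outcomes the rule

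$$\operatorname{sgn}\big(\operatorname{sgn}(p_1-\tfrac12)-\operatorname{sgn}(q_1-\tfrac12)\big)\,(\omega-\tfrac12)-1$$

is retentive, and fails to be symmetric only through its treatment of the forecast $\frac12$.

### 1.2. Rigidity of retentive scoring rules

**Definition 1.3** (Anonymity and Regular Points)**.** *A retentive rule is* anonymous *if $\mathcal S(P,Q,\omega)+\mathcal S(Q,P,\omega)=-2$ for all $\omega$ and almost all $(P,Q)$. A point $Q\in\Omega$ is* regular *if every $\mathcal S(\cdot,\cdot,\omega)$ is differentiable at $(Q,Q)$. The set of regular points is denoted by $\operatorname{Reg}(\mathcal S)$.*

Intuitively, anonymity says that exchanging the two reports reverses the guru's gain. We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-1$, and $\mathcal H^d$ for Hausdorff measure.

**Theorem 1.1** (Characterization of Symmetric Rules)**.** *A retentive scoring rule $\mathcal S$ is essentially symmetric if and only if it is anonymous and $\dim\operatorname{Reg}(\mathcal S)>n-2$. If $\mathcal S$ is continuous in each forecast separately, these conditions are equivalent to symmetry.*

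Behind this statement is a more precise one. Say that $\mathcal S$ has an *expansion of order $k$* at $(Q,Q)$ if every $\mathcal S(\cdot,\cdot,\omega)$ equals a polynomial plus $O(r^{k+1})$, where $r$ is the distance to $(Q,Q)$. Say that it is *smooth* at $(Q,Q)$ if it has expansions of all orders there. This does not require continuity at any other point.

**Theorem 1.2** (Harmonic Obstruction)**.** *If an anonymous retentive rule $\mathcal S$ is not essentially symmetric, then $\operatorname{Reg}(\mathcal S)$ lies in the critical set of a non-constant harmonic function on $\Omega$. Moreover, $\mathcal S$ is not smooth at $(Q,Q)$ for any $Q\in\Omega$.*

**Corollary 1.1.** *An anonymous retentive rule is essentially symmetric if any one of the following holds:*

1. *It is smooth at $(Q,Q)$ for one $Q\in\Omega$.*
2. *Its restriction to some open ball in $\Omega$ is essentially symmetric.*
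3. *It takes finitely many values.*
4. *There are three outcomes, and its regular points accumulate somewhere in $\Omega$.*

**Dropping anonymity** For general rules the regular set has to be much larger, but it is still enough to look at points of agreement.

**Theorem 1.3** (Removable Singularities)**.** *Let $\mathcal S$ be a retentive rule that is continuous at $(Q,Q)$ for $\mathcal H^{n-1}$-almost every $Q\in\Omega$. If $\Omega\setminus\operatorname{Reg}(\mathcal S)$ has $\sigma$-finite $\mathcal H^{n-1}$ measure, then $\mathcal S$ is essentially symmetric.*

Here too, separate continuity upgrades the conclusion to symmetry. One may then take $s=\mathcal S(\cdot,Q_0,\cdot)$, which inherits the regularity of $\mathcal S$. The analytic characterization of [BS17, Theorem 1.1] is thus a special case.

### 1.3. Monotonicity

In [BS17, Section 3], symmetry is used to show that an honest guru does not lose by observing more attributes. We prove a converse. Write $(X\mid A)$ for the conditional law of $X$ given $A$.

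**Definition 1.4** (Rewarding Knowledge)**.** *A rule $\mathcal S$* rewards knowledge *if*

$$\mathbb E\,\mathcal S\big((X\mid A,A'),(X\mid B),X\big)\ \ge\ \mathbb E\,\mathcal S\big((X\mid A),(X\mid B),X\big)\tag{1.3}$$

*for all finitely valued random variables $A,A',B$ and $X\in\mathcal X$ for which these conditional laws lie in $\mathcal P$.*

**Theorem 1.4** (Monotonicity Requires Symmetry)**.** *A retentive rule that rewards knowledge is essentially symmetric. A separately continuous retentive rule rewards knowledge if and only if it is symmetric.*

### 1.4. Tightness of the thresholds

**Theorem 1.5** (Non-symmetric Rules)**.** *For $n\ge2$ and every $\mathcal P$, there are retentive rules of each of the following kinds that are not essentially symmetric:*

1. *Given $k\ge1$ and an affine subspace $Z$ of dimension $n-2$: a Lipschitz anonymous rule with $\operatorname{Reg}(\mathcal S)=Z\cap\Omega$, having an expansion of order $k$ at $(Q,Q)$ for every $Q\in Z\cap\Omega$.*
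2. *A finitely valued rule whose non-regular points lie in one hyperplane.*
3. *A continuous rule whose non-regular points form a set of dimension at most $n-1$.*

By item 1, the threshold $n-2$ in Theorem 1.1 cannot be lowered, and no finite order of expansion can replace smoothness in Theorem 1.2. By items 2 and 3, Theorem 1.3 needs its continuity assumption, and $\sigma$-finiteness cannot be relaxed to dimension $n-1$.

### 1.5. Related work

Symmetric rules appear in decision theory as *competitive scoring rules* [KG04] and as wagering mechanisms [LLV+15]. Closest to our results are (i) the analytic characterization of [BS17, BS19], and (ii) the theorem of Freeman, Witkowski, Wortman Vaughan and Pennock [FWVP24] that incentive-compatible, non-wasteful division mechanisms for two agents are competitive scoring rules. The latter holds under technical conditions which, to our knowledge, include smoothness throughout the domain.

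With two outcomes, the axioms resemble those of dominant-strategy bilateral trade, where mechanisms are essentially randomized posted prices [HR87, ČP16]. Deterministic mechanisms for several goods are treated in [HH21]. Items 2 and 3 of Theorem 1.5 are posted-price mechanisms written as scoring rules.

Several of our techniques have precedents. Comparing the two parties' first-order conditions is the starting point of [HR87, BS17]. Isolating an extreme mode of a transport equation is familiar from integral geometry [GK80]. The hypotheses of Theorem 1.3 are modeled on Besicovitch's theorem for holomorphic functions [Bes31]. Identity (4.2) is the equation of dually flat Finsler metrics [She06]. We know of no earlier unique continuation theorem for scoring rules.

### 1.6. Discussion of main contributions and future directions

This work replaces a global smoothness assumption by a necessary and sufficient condition, and identifies the dimension at which symmetry becomes forced. Two questions remain open here:

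1. Corollary 1.1 is qualitative. If a bounded anonymous rule is $\varepsilon$-close to a symmetric rule on a small ball, how close is it to one on a large ball?
2. Is there a similar continuation principle for budget-balanced rules that compare three or more forecasters?

## 2. Rigidity of Retentive Scoring

This section proves Theorems 1.1, 1.2 and 1.3.

### 2.1. Preliminaries and Notations

From now on $x,y,z,w$ denote points of $\mathbb R^n$. Derivatives of non-smooth functions are taken in the sense of *generalized functions* (Schwartz distributions), and $\langle\cdot,\cdot\rangle$ is the pairing with test functions. A vector field $F$ is *curl-free* if $\partial_lF^k=\partial_kF^l$ for all $k,l$.

**Proper Rules and Convex Functions** We view a proper rule on $\Omega$ as a map $\sigma$ that assigns an affine function to each $x$, with $\sigma(x)(z)\le\sigma(z)(z)$ for $x,z\in\Omega$. Its *entropy* is $G(z)=\sigma(z)(z)$.

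**Fact 2.1** ([McC56], [Roc70, Sections 23–25])**.** *The entropy $G$ is convex, and the slope of $\sigma(x)$ lies in the subdifferential $\partial G(x)$. The slope is a monotone map, and is the generalized gradient of $G$. The rule $\sigma$ is locally bounded. It is continuous exactly where $G$ is differentiable, which is almost everywhere.*

In particular, two proper rules that agree almost everywhere have the same entropy. They therefore have the same continuity points, and agree at all of them.

**Fact 2.2** (Alexandrov's Theorem, [Vil09, Theorem 14.25])**.** *Let $G$ be convex on $\Omega$. For almost every $w$ there is a matrix $H$ such that, as $x\to w$,*

$$\sup_{c\in\partial G(x)}|c-\nabla G(w)-H(x-w)|=o(|x-w|).$$

**Expected Score Notation** Given a retentive rule, let $T(x,y)$ be the affine function $z\mapsto\mathcal S(x,y,z)+1$. Write

$$T(x,y;z)=a(x,y)\cdot z+b(x,y),\qquad g(x,y)=T(x,y;x),\qquad h(x,y)=T(x,y;y).$$

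The scores of single outcomes are the values of $T-1$ at the vertices of the simplex, so $T$ and $\mathcal S$ have the same regularity. By (1.1), $T(\cdot,y)$ is proper with entropy $g(\cdot,y)$, and $-T(x,\cdot)$ is proper with entropy $-h(x,\cdot)$. Since $T(x,x)=0$, we also have

$$h\le0\le g,\qquad g-h=a\cdot(x-y).\tag{2.1}$$

The following claim, proved in Appendix A, lets us treat $T$ as a generalized function.

**Claim 2.1.** *$T$ is locally bounded and Lebesgue measurable on $\Omega\times\Omega$.*

### 2.2. Symmetry of Anonymous Rules

Recall that Theorem 1.1 characterizes essential symmetry by anonymity and the size of $\operatorname{Reg}(\mathcal S)$. We prove it together with Theorem 1.2, in four steps:

1. Essentially symmetric rules are regular almost everywhere (Lemma 2.1).
2. A rule is essentially symmetric if its mixed second derivatives, which we call its *interaction*, vanish (Lemmas 2.2 and 2.3).
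3. The interaction is determined by a family of *moments* on $\Omega$, which can be computed arbitrarily close to the diagonal (Lemmas 2.4 and 2.5).
4. For an anonymous rule, a non-zero moment of lowest degree is the gradient of a harmonic function (Lemma 2.6).

#### 2.2.1. Symmetric Rules are Regular Almost Everywhere

**Lemma 2.1.** *An essentially symmetric rule is anonymous, and almost every point of $\Omega$ is regular. If the rule is also separately continuous, then it is symmetric.*

*Proof.* Let $T(x,y)=\sigma(x)-\sigma(y)$ on $E\times E$, where $E\subseteq\Omega$ is the continuity set of $\sigma$, and let $G$ be the entropy of $\sigma$. Since $E$ has full measure, the rule is anonymous. We first show that

$$a(x,y)\in\partial G(x)-\partial G(y)\qquad\text{for all }x,y\in\Omega.\tag{2.2}$$

For $y\in E$, the proper rules $T(\cdot,y)$ and $\sigma-\sigma(y)$ agree almost everywhere. They have the same entropy, which gives (2.2).

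For general $y$ and a unit vector $e$, choose $y_m\in E\setminus\{y\}$ with $y_m\to y$ and $(y_m-y)/|y_m-y|\to e$. Along a subsequence, $a(x,y_m)$ tends to some $c\in\partial G(x)-\partial G(y)$. Monotonicity gives $(a(x,y)-a(x,y_m))\cdot(y_m-y)\ge0$, so $a(x,y)\cdot e\ge c\cdot e$. Hence no hyperplane strictly separates $a(x,y)$ from the compact convex set $\partial G(x)-\partial G(y)$, and (2.2) follows.

Take $w$ as in Fact 2.2 and put $r=|x-w|+|y-w|$. By (2.2), $a=H(x-y)+o(r)$, and then $g=O(r^2)$ by (2.1). Therefore

$$T(x,y;z)=g+a\cdot(z-x)=H(x-y)\cdot(z-w)+o(r),$$

so $w$ is regular.

Finally, fix $y_0\in E$. The identity $T(x,y)=T(x,y_0)-T(y,y_0)$ holds on $E\times E$, and $E$ is dense in $\mathcal P$. Separate continuity extends it first to all $x\in\mathcal P$ and then to all $y\in\mathcal P$. The rule $T(\cdot,y_0)$ is proper on $\mathcal P$, so $\mathcal S$ is symmetric. □

#### 2.2.2. Rules Without Interaction are Symmetric

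**Definition 2.1** (Interaction)**.** *For $1\le i,j\le n$, the* interaction field *$u^{ij}=\partial_{x_i}\partial_{y_j}a$ is an $\mathbb R^n$-valued generalized function on $\Omega\times\Omega$.*

**Lemma 2.2.** *Each $u=u^{ij}$ is curl-free in $x$ and in $y$, and $u^{ij}=u^{ji}$. Moreover,*

$$x\cdot u=y\cdot u=-\partial_{x_i}\partial_{y_j}b,\tag{2.3}$$

*and $u=\nabla_y\beta$ for a locally finite signed measure $\beta$.*

*Proof.* By Fact 2.1 and Fubini's theorem, $a=\nabla_xg=\nabla_yh$. Thus $a$ and its derivatives are curl-free in both variables. In particular, $\partial_{x_i}\partial_{y_j}a_k$ is unchanged by exchanging $i$ with $k$, or $j$ with $k$. It is therefore symmetric in all three indices.

From $b=g-a\cdot x=h-a\cdot y$ we get $\partial_{x_i}b=-x\cdot\partial_{x_i}a$ and $\partial_{y_j}b=-y\cdot\partial_{y_j}a$. Differentiating the first identity in $y_j$ and the second in $x_i$ gives (2.3).

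Set $\beta=\partial_{x_i}a_j=\partial_{x_i}\partial_{x_j}g$, so that $u=\nabla_y\beta$. By convexity, $(e\cdot\nabla_x)^2g$ is a non-negative generalized function for every $e$, and hence a measure. By polarization, $\beta$ is a signed measure. □

**Lemma 2.3.** *If all the fields $u^{ij}$ vanish, then $\mathcal S$ is essentially symmetric.*

*Proof.* By (2.3), all derivatives $\partial_{x_i}\partial_{y_j}T$ vanish. As $\Omega$ is connected, $T(x,y)=\sigma(x)-\tau(y)$ almost everywhere, for some locally integrable $\sigma,\tau$. We may change $\sigma$ and $\tau$ on null sets and add a common constant to them. By Fubini's theorem we can thus arrange that $\sigma=T(\cdot,y_0)$ and $\tau=\sigma(x_0)-T(x_0,\cdot)$ for suitable $x_0,y_0\in\Omega$. Both are then proper rules on $\mathcal P$. Let $E_\sigma,E_\tau\subseteq\Omega$ be their continuity sets.

For almost every $y$, the proper rules $T(\cdot,y)$ and $\sigma-\tau(y)$ agree almost everywhere, and hence on all of $E_\sigma$. So for every $x\in E_\sigma$, the proper rules $-T(x,\cdot)$ and $\tau-\sigma(x)$ agree almost everywhere, and hence on $E_\tau$. This shows that $T(x,y)=\sigma(x)-\tau(y)$ on $E_\sigma\times E_\tau$.

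Taking $x=y$ gives $\sigma=\tau$ almost everywhere. It follows that $E_\sigma=E_\tau$ and that $\sigma=\tau$ on this set. □

#### 2.2.3. Moments of the Interaction

Fix $i,j$ and write $u=u^{ij}$. We pass to the coordinates $w=x$ and $v=y-x$, which range over $U=\{(w,v):w\in\Omega,\ w+v\in\Omega\}$. Since $\nabla_v=\nabla_y$ and $\nabla_w=\nabla_x+\nabla_y$, the field $u$ is curl-free in $w$ and in $v$. By (2.3), $v\cdot u=0$. Differentiating this identity in $v_k$ and in $w_k$, and using the curl conditions, we obtain

$$u+(v\cdot\nabla_v)u=0,\qquad (v\cdot\nabla_w)u=0.\tag{2.4}$$

For $\psi\in C_c^\infty(U)$ and $0<\varepsilon\le1$, put $\psi_\varepsilon(w,v)=\psi(w,v/\varepsilon)$. Its support lies in $U$ because $\Omega$ is convex. We have

$$\frac{d}{d\varepsilon}\big(\varepsilon^{1-n}\psi_\varepsilon\big)=\varepsilon^{-n}\big(\psi_\varepsilon-\operatorname{div}_v(v\psi_\varepsilon)\big),$$

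and $u$ annihilates the right-hand side by (2.4). Hence

$$\langle u,\psi\rangle=\varepsilon^{1-n}\langle u,\psi_\varepsilon\rangle.\tag{2.5}$$

**Definition 2.2** (Moments)**.** *For $\varphi\in C_c^\infty(\mathbb R^n)$, the* moment *$F_\varphi=(F^1_\varphi,\dots,F^n_\varphi)$ is defined by*

$$\langle F_\varphi,\eta\rangle=\varepsilon^{1-n}\big\langle u,\ \eta(w)\varphi(v/\varepsilon)\big\rangle,\qquad\eta\in C_c^\infty(\Omega),$$

*where $\varepsilon>0$ is small enough that the test function is supported in $U$.*

By (2.5), the choice of $\varepsilon$ does not matter. Since $u=\nabla_v\beta$, each $F^k_\varphi$ is a locally finite signed measure on $\Omega$. We call $\rho$ *radial* if $\rho(v)=\rho_0(|v|^2)$ for some $\rho_0\in C_c^\infty(\mathbb R)$.

**Lemma 2.4** (Moment Identities)**.** *For every $\varphi\in C_c^\infty(\mathbb R^n)$:*

1. *$F_\varphi$ is curl-free, $F^k_{\partial_l\varphi}=F^l_{\partial_k\varphi}$, and $\sum_kF^k_{v_k\varphi}=0$.*
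2. *If $\mathcal S$ is anonymous and $\varphi$ is even, then $F_\varphi=0$.*

*Moreover, if $F_{p\rho}=0$ for all monomials $p$ and all radial $\rho$, then $u=0$.*

*Proof.* The three identities in item 1 express, in order, that $u$ is curl-free in $w$, that it is curl-free in $v$, and that $v\cdot u=0$.

For item 2, anonymity and $u^{ij}=u^{ji}$ give $u(x,y)=-u(y,x)$. In the new coordinates, exchanging $x$ and $y$ is the map $(w,v)\mapsto(w+v,-v)$. So for even $\varphi$ and small $\varepsilon$, the function

$$I(t)=\big\langle u,\ \eta(w+tv)\varphi(v/\varepsilon)\big\rangle,\qquad 0\le t\le 1,$$

satisfies $I(0)=-I(1)$. The second identity in (2.4) gives $I'=0$. Therefore $I(0)=0$.

For the last statement, given $\varphi$, choose a radial $\rho$ equal to $1$ on its support. Choose polynomials $p_m$ converging to $\varphi$ in $C^1$ on a ball that contains the support of $\rho$. Then $p_m\rho\to\varphi$ in $C^1$, and $F_\varphi=0$ because $u=\nabla_v\beta$. Since products of test functions span a dense subspace, $u$ vanishes in a neighborhood of $\Omega\times\{0\}$. Taking $\varepsilon$ small in (2.5) shows that $u$ vanishes on $U$. □

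**Lemma 2.5** (Moments are Local)**.** *Let $w_0\in\Omega$ and $\varphi,\eta\in C_c^\infty(\mathbb R^n)$, and put $\eta_\varepsilon(w)=\varepsilon^{-n}\eta((w-w_0)/\varepsilon)$. As $\varepsilon\to0$:*

$$\langle F_\varphi,\eta_\varepsilon\rangle=\begin{cases}O(\varepsilon^{-1})&\text{always},\\ o(\varepsilon^{-1})&\text{if $\mathcal S$ is continuous at }(w_0,w_0),\\ o(1)&\text{if $w_0$ is regular},\\ O(\varepsilon^N)\text{ for every }N&\text{if $\mathcal S$ is smooth at }(w_0,w_0).\end{cases}$$

*Proof.* Use the same $\varepsilon$ in Definition 2.2, move both derivatives onto the test function, and rescale. This gives

$$\langle F_\varphi,\eta_\varepsilon\rangle=\frac1\varepsilon\iint a(w_0+\varepsilon x,w_0+\varepsilon y)\ \partial_{x_i}\partial_{y_j}\big[\eta(x)\varphi(y-x)\big]\,dx\,dy.\tag{2.6}$$

Subtracting an affine map from $a$ does not change the integral. Together with local boundedness, this proves the first three estimates.

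In the smooth case there are polynomial maps $A_m$ such that, uniformly on bounded sets,

$$a(w_0+\varepsilon x,w_0+\varepsilon y)=\sum_{m=0}^N\varepsilon^mA_m(x,y)+O(\varepsilon^{N+1}).$$

By (2.4), the operator $\Lambda=(1+(y-x)\cdot\nabla_y)\,\partial_{x_i}\partial_{y_j}$ annihilates the left-hand side for each $\varepsilon$. Pairing with a test function and comparing powers of $\varepsilon$ gives $\Lambda A_m=0$ for all $m\le N$.

In the coordinates $(w,v)$, the operator $1+v\cdot\nabla_v$ multiplies each monomial by a positive integer, so it is injective on polynomials. Hence $\partial_{x_i}\partial_{y_j}A_m=0$, and only the remainder contributes to (2.6). □

#### 2.2.4. The Lowest Moment is Harmonic

The next lemma is what turns local information into global information.

**Lemma 2.6.** *If $\mathcal S$ is anonymous and $u\ne0$, then some moment $F_\varphi$ equals $\nabla f$ for a non-constant harmonic function $f$ on $\Omega$.*

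*Proof.* By Lemma 2.4, there are a monomial $p$ and a radial $\rho(v)=\rho_0(|v|^2)$ with $F_{p\rho}\ne0$. Among all such pairs, choose one for which $\deg p$ is smallest. Radial functions are even, so $\deg p\ge1$ by item 2 of that lemma. Write $p=v_{l_0}q$ and consider the matrix

$$M_{kl}=F^k_{v_lq\rho}.$$

Its column $l_0$ is non-zero. By item 1, its columns are curl-free and its trace is zero.

We claim that $M$ is symmetric. The function $\tilde\rho(v)=-\frac12\int_{|v|^2}^\infty\rho_0(t)\,dt$ is radial, and $\partial_l\tilde\rho=v_l\rho$. Thus

$$v_lq\rho=\partial_l(q\tilde\rho)-(\partial_lq)\tilde\rho.$$

The moment of the last term vanishes by the minimality of $\deg p$. Using item 1 again,

$$M_{kl}=F^k_{\partial_l(q\tilde\rho)}=F^l_{\partial_k(q\tilde\rho)}=M_{lk}.$$

We can now compute the divergence of column $l$:

$$\begin{aligned}\sum_k\partial_kM_{kl}&=\sum_k\partial_kM_{lk}&&[M\text{ is symmetric}]\\&=\sum_k\partial_lM_{kk}&&[\text{column }k\text{ is curl-free}]\\&=0.&&[M\text{ has zero trace}]\end{aligned}$$

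So $F_{p\rho}$ is both curl-free and divergence-free. Its components satisfy Laplace's equation, and by Weyl's lemma they are smooth functions. Since $\Omega$ is convex, $F_{p\rho}=\nabla f$ for some $f$. This $f$ is harmonic, and it is non-constant because $F_{p\rho}\ne0$. □

#### 2.2.5. Concluding the Proof

We need a classical fact, whose short proof is recalled in Appendix A.

**Claim 2.2.** *The critical set of a non-constant harmonic function on $\Omega$ has dimension at most $n-2$. For $n=2$ it has no accumulation point in $\Omega$.*

*Proof of Theorem 1.2.* By Lemma 2.3 some $u^{ij}$ is non-zero. Let $F_\varphi=\nabla f$ be given by Lemma 2.6. If $w_0$ is regular and $\int\eta=1$, then Lemma 2.5 gives

$$\nabla f(w_0)=\lim_{\varepsilon\to0}\langle F_\varphi,\eta_\varepsilon\rangle=0.$$

Now let $w_0\in\Omega$ be arbitrary. The field $\nabla f$ is real analytic and not identically zero. Its Taylor series at $w_0$ therefore has a first non-zero homogeneous term $V$, say of degree $m$. Choose $\eta$ with $\int V\eta\ne0$. Then

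$$\langle F_\varphi,\eta_\varepsilon\rangle=\varepsilon^m\int V\eta+O(\varepsilon^{m+1}).$$

By the last case of Lemma 2.5, $\mathcal S$ is not smooth at $(w_0,w_0)$. □

*Proof of Theorem 1.1.* Lemma 2.1 gives necessity, as well as the statement about separately continuous rules. Conversely, an anonymous rule that is not essentially symmetric has $\dim\operatorname{Reg}(\mathcal S)\le n-2$, by Theorem 1.2 and Claim 2.2. □

*Proof of Corollary 1.1.* Items 1 and 4 follow from Theorem 1.2 and Claim 2.2. In item 2, almost every point of the ball is regular by Lemma 2.1, so Theorem 1.1 applies.

In item 3, the values of $T$ form a finite set of affine functions. Choose a ball in $\Omega$ on which each non-zero value has a constant strict sign. For $x,y$ in this ball, the inequalities $T(x,y;y)\le0\le T(x,y;x)$ force $T(x,y)=0$. Now apply item 2. □

### 2.3. Removable Singularities

Recall that Theorem 1.3 does not assume anonymity. We will show directly that every moment vanishes.

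**Fact 2.3** ([Mat95, Corollary 2.14 and Theorem 6.9])**.** *Let $\lambda$ be a locally finite signed measure on $\Omega$, and let $\mu=|\lambda|$.*

1. *For $\mu$-almost every $w$, the ratio $\lambda(B(w,r))/\mu(B(w,r))$ tends to $1$ or to $-1$ as $r\to0$.*
2. *If $t>0$ and $\limsup_{r\to0}r^{-d}\mu(B(w,r))\le t$ for all $w$ in a set $W$, then $\mu(W)\le C_d\,t\,\mathcal H^d(W)$, with both sides read as outer measures.*

*Proof of Theorem 1.3.* Fix $i,j,k,\varphi$, and let $\lambda=F^k_\varphi$ and $\mu=|\lambda|$. Let $Y$ be the set of points at which item 1 holds. Choose a radial $\eta\ge0$ that equals $1$ on the unit ball and is non-increasing in the radius.

For $w_0\in Y$, the function $\eta_\varepsilon$ is a positive mixture of indicators of balls of radius $O(\varepsilon)$ centered at $w_0$. So for small $\varepsilon$,

$$|\langle\lambda,\eta_\varepsilon\rangle|\ge\tfrac12\langle\mu,\eta_\varepsilon\rangle\ge\tfrac12\varepsilon^{-n}\mu(B(w_0,\varepsilon)).$$

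We split $Y$ into three parts, and apply Lemma 2.5 and item 2 to each.

- At regular points, $\mu(B(w_0,\varepsilon))=o(\varepsilon^n)$. Taking $d=n$ and $t\to0$ shows that this part is $\mu$-null.
- At non-regular points where $\mathcal S$ is continuous at $(w_0,w_0)$, we have $\mu(B(w_0,\varepsilon))=o(\varepsilon^{n-1})$. This part is a countable union of sets of finite $\mathcal H^{n-1}$ measure. Taking $d=n-1$ and $t\to0$ shows that each is $\mu$-null.
- The remaining points form an $\mathcal H^{n-1}$-null set, on which $\mu(B(w_0,\varepsilon))=O(\varepsilon^{n-1})$. Taking $d=n-1$ and $t=1,2,\dots$ shows that it is $\mu$-null too.

Thus $\mu=0$, and all moments vanish. Lemma 2.4 gives $u^{ij}=0$ for all $i,j$, and Lemma 2.3 completes the proof. □

**Remark 2.1** (Other Outcome Spaces)**.** *This section uses only expected scores. It therefore applies to any $n$-dimensional convex family of distributions with finite expected scores, on any outcome space, with hypotheses and conclusions read in expectation over $R\in\mathcal P$. For infinite-dimensional families, symmetry in expectation is the identity $T(P,Q;R)=T(P,Q_0;R)-T(Q,Q_0;R)$ for a fixed $Q_0$. It is then enough that the hypotheses, including separate continuity, hold on the convex hull of each $\{Q_0,P,Q,R\}$.*

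## 3. Monotonicity

Here we prove Theorem 1.4. The idea is to hide a rare event in which the follower's signal is correlated with both the outcome and the guru's extra information. The guru's gain from that information is of second order on average, while the interaction contributes a first-order term of either sign.

*Proof of Theorem 1.4.* For a symmetric rule, the follower's term cancels in (1.3). The inequality then follows from properness after conditioning on $(A,A')$, as in [BS17, Lemma 3.1].

Conversely, suppose that $\mathcal S$ rewards knowledge. Fix $x,y,y'\in\Omega$, an outcome $\omega$ and a unit vector $e$. Let $\delta>0$ be such that $x_\pm=x\pm\delta e\in\Omega$. We construct a joint law in which $A\in\{0,1\}$ and $\Pr(A=1)=\pi$ is small and positive.

- Given $A=1$, draw a uniform sign $A'$ and then $X\sim x_{A'}$. Put $B=1$ if $(A',X)=(+,\omega)$, and $B=0$ otherwise. Let $\gamma_1$ be the resulting law of $(B,X)$.
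- Given $A=0$, put $A'=+$ and draw $(B,X)$ from $\gamma_0=(\gamma-\pi\gamma_1)/(1-\pi)$. Here $\gamma$ is the law under which $B$ is uniform, $(X\mid B=0)=y$ and $(X\mid B=1)=y'$.

All entries of $\gamma$ are positive. So for small $\pi$, $\gamma_0$ is a probability distribution, and its $X$-marginal is close to $(y+y')/2$ and lies in $\Omega$. The overall law of $(B,X)$ is $\gamma$, so the follower reports $y$ when $B=0$ and $y'$ when $B=1$.

The two gurus in (1.3) agree when $A=0$. When $A=1$ they report $x_{A'}$ and $x$, respectively. Put $D(x)=\mathcal S(x,y',\omega)-\mathcal S(x,y,\omega)$, and let $x_+(\omega)$ be the probability of $\omega$ under $x_+$. Dividing (1.3) by $\pi/2$ gives

$$\big[g(x_+,y)+g(x_-,y)-2g(x,y)\big]+x_+(\omega)\big[D(x_+)-D(x)\big]\ge0.\tag{3.1}$$

Let $\eta\ge0$ be a test function on $\Omega$. For small $\delta$, the probability $x_+(\omega)$ is bounded below on the support of $\eta$. The first bracket in (3.1) is non-negative by convexity. Hence, for a constant $C$ independent of $\delta$,

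$$\int\big[D(x+\delta e)-D(x)\big]\eta(x)\,dx\ \ge\ -C\int g(x,y)\big[\eta(x_+)+\eta(x_-)-2\eta(x)\big]dx.$$

The right-hand side is $O(\delta^2)$. Dividing by $\delta$ and letting $\delta\to0$ gives $e\cdot\nabla D\ge0$ as a generalized function. Since $e$ is arbitrary, $\nabla D=0$.

This holds for all $y,y',\omega$, so $\nabla_xT$ does not depend on $y$. All the fields $u^{ij}$ therefore vanish, and Lemmas 2.3 and 2.1 finish the proof. □

## 4. Non-symmetric Retentive Rules

This section constructs the three rules of Theorem 1.5.

### 4.1. Anonymous Rules Can be Regular in Codimension Two

*Proof of Theorem 1.5, item 1.* The axioms for $T$ are invariant under affine changes of coordinates, so we may assume that $Z=\{z:z_1=z_2=0\}$. Write $\hat z=z_1+\mathrm iz_2$. Let $\chi(\xi)=\operatorname{Re}\big(\hat\xi^{\,k+3}/\overline{\hat\xi}\,\big)$, and for $\hat\xi\neq0$ define

$$K(z,\xi)=(z\cdot\nabla_\xi)^k\chi(\xi)=\operatorname{Re}\sum_{j=0}^kc_j\,\hat z^{\,k-j}\,\overline{\hat z}^{\,j}\,\frac{\hat\xi^{\,3+j}}{\overline{\hat\xi}^{\,1+j}}.\tag{4.1}$$

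The $c_j$ are real constants, with $c_0=(k+3)!/6$. Set $K=0$ when $\hat\xi=0$.

The function $K$ is a polynomial in $z$. Its coefficients are even functions of $\hat\xi$, homogeneous of degree two and smooth for $\hat\xi\ne0$, so they have Lipschitz gradients. On the circle $|\hat\xi|=1$, term $j$ has frequencies $\pm(4+2j)$, whereas a quadratic form has only the frequencies $0,\pm2$. Thus $K(z,\cdot)$ is a quadratic form if and only if $z\in Z$.

The matrix $\partial_{z_i}\partial_{\xi_j}K=k(z\cdot\nabla_\xi)^{k-1}\partial_i\partial_j\chi$ is symmetric. Writing $K_z,K_\xi$ for the two gradients, Euler's identity therefore gives

$$(\xi\cdot\nabla_z)K_\xi=2K_z.\tag{4.2}$$

**The rule.** Put $\xi=x-y$, evaluate all integrands at $(y+t\xi,\xi)$, and define

$$g_0=\int_0^12(1-t)K\,dt,\qquad h_0=-\int_0^12tK\,dt,\qquad a_0=\int_0^1K_\xi\,dt.$$

Euler's identity gives $g_0-h_0=a_0\cdot\xi$. By (4.2) and integration by parts, $\int_0^12t(1-t)K_z\,dt=\int_0^1(2t-1)K_\xi\,dt$. Consequently,

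$$\nabla_xg_0=\int_0^12(1-t)(tK_z+K_\xi)\,dt=a_0,\qquad\nabla_yh_0=\int_0^12t\big(K_\xi-(1-t)K_z\big)dt=a_0.$$

The map $a_0$ is Lipschitz on $\mathcal P\times\mathcal P$. Let $L$ exceed its Lipschitz constant, and set

$$g=g_0+L|\xi|^2,\qquad h=h_0-L|\xi|^2,\qquad a=a_0+2L\xi.$$

Then $a=\nabla_xg=\nabla_yh$, the function $g$ is convex in $x$, and $h$ is concave in $y$. Define

$$T(x,y;z)=g+a\cdot(z-x)=h+a\cdot(z-y).$$

The tangent inequalities give

$$T(x,z;z)=h(x,z)\le T(x,y;z)\le g(z,y)=T(z,y;z),$$

and $T(x,x)=0$. So $\mathcal S=T-1$ is a Lipschitz retentive rule. Since $K$ is even in $\xi$, the substitution $t\mapsto1-t$ gives $a(y,x)=-a(x,y)$ and $g(y,x)=-h(x,y)$. Hence the rule is anonymous.

**Its regular points.** At distance $r$ from $(w,w)$, we have $g=O(r^2)$ and $a_0=K_\xi(w,x-y)+O(r^2)$. The map $K_\xi(w,\cdot)$ is homogeneous of degree one. So $w$ is regular exactly when this map is linear, that is, exactly when $w\in Z$.

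For $w\in Z$, formula (4.1) gives $a_0=O(r^{k+1})$ and $g_0=O(r^{k+2})$. The rule thus has an expansion of order $k$ at $(w,w)$. Its regular set has measure zero, so by Lemma 2.1 it is not essentially symmetric. □

### 4.2. One-Way Bets are Singular in Codimension One

*Proof of Theorem 1.5, items 2 and 3.* Let $\nu$ be a probability measure whose support $N$ is a compact subset of the open interval $\{x_1:x\in\Omega\}$. Define

$$T(x,y;z)=\int\mathbf 1[t\le x_1]\,\mathbf 1[y_1<t]\,(z_1-t)\,d\nu(t).$$

For each $t$, the integrand is maximized over $x$ at $x=z$, is minimized over $y$ at $y=z$, and vanishes when $x=y$. So $\mathcal S=T-1$ is retentive.

If $w_1\notin N$, then $T$ vanishes near $(w,w)$ and $w$ is regular. On the non-empty open set where $x_1>\max N$ and $y_1<\min N$, we have $T(x,y)\ne0=T(y,x)$. The rule is therefore not anonymous, and so not essentially symmetric.

A point mass $\nu$ gives item 2. For item 3, take $\nu$ without atoms and supported on a Cantor set of dimension zero. Then $T$ is continuous, and $N\times\mathbb R^{n-1}$ has dimension $n-1$. □

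## Appendices

## A. Rigidity Appendices

*Proof of Claim 2.1.* For fixed $z\in\Omega$ we have $T(x,z;z)\le T(x,y;z)\le T(z,y;z)$. By Fact 2.1, the left side is locally bounded in $x$ and the right side is locally bounded in $y$. Applying this to $n+1$ affinely independent points $z$ shows that $T$ is locally bounded.

For measurability we adapt the usual argument for monotone functions of several variables (cf. [CC87]). Let $W$ be an open set with compact closure in $\Omega$, and let $|a|\le L$ on $W\times W$. Fix a unit vector $e$ and put $f=a\cdot e$. Let $f_*\le f\le f^*$ be the lower and upper semicontinuous envelopes of $f$. For $\delta>0$, consider the open cone

$$C_\delta=\big\{\big(t(e+c),-t(e+c')\big):\ t>0,\ |c|<\delta,\ |c'|<\delta\big\}.$$

Let $p,p'\in W\times W$ with $p'-p\in C_\delta$. Changing one argument at a time, and using the monotonicity of $a(\cdot,y)$ and of $-a(x,\cdot)$, gives $f(p')\ge f(p)-4L\delta$. Since the cone is open, it follows that $f_*(p')\ge f^*(p)-4L\delta$.

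For rationals $\alpha<\alpha'$, choose $\delta$ with $4L\delta<\alpha'-\alpha$. No two points of the Borel set

$$\{p\in W\times W:\ f_*(p)<\alpha<\alpha'<f^*(p)\}$$

differ by an element of $C_\delta$. So this set meets each line in direction $(e,-e)$ at most once, and it is null by Fubini's theorem. Hence $f_*=f=f^*$ almost everywhere, and $a$ is measurable.

Finally, $g(x,y)=\int_0^1a(y+t(x-y),y)\cdot(x-y)\,dt$, and the integrand is monotone in $t$. Thus $g$ is the pointwise limit of Riemann sums with nodes $t>0$. Each sum is measurable, because $(x,y)\mapsto(y+t(x-y),y)$ is an invertible linear map. So $g$ and $b=g-a\cdot x$ are measurable. □

*Proof of Claim 2.2.* For $n=1$ the function is affine and has no critical points. Let $n\ge2$ and let $w$ be a critical point of $f$. By analyticity there is a least $m\ge2$ such that some derivative of order $m$ is non-zero at $w$. So for some multi-index $\alpha$ of order $m-2$, the point $w$ lies in

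$$Z_\alpha=\{\nabla\partial^\alpha f=0,\ \nabla^2\partial^\alpha f\ne0\}.$$

A non-zero symmetric matrix with zero trace has rank at least two. By the implicit function theorem, each $Z_\alpha$ is therefore locally contained in a submanifold of codimension two. There are countably many $\alpha$, which gives the dimension bound. For $n=2$, the critical points are the zeros of the non-zero holomorphic function $\partial_1f-\mathrm i\,\partial_2f$, so they cannot accumulate in $\Omega$. □

## References

[Bes31] A. S. Besicovitch. On sufficient conditions for a function to be analytic, and on behaviour of analytic functions in the neighbourhood of non-isolated singular points. *Proceedings of the London Mathematical Society*, 32:1–9, 1931.

[BS17] Eli Ben-Sasson and Eden Saig. Collaborative Discovery: A study of Guru–Follower dynamics. *Electronic Colloquium on Computational Complexity*, Report 160, Revision 1, 2017.

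[BS19] Eli Ben-Sasson and Eden Saig. The complexity of user retention. In *ITCS 2019*, LIPIcs 124, pages 12:1–12:30, 2019.

[CC87] Yves Chabrillac and Jean-Pierre Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. *Mathematical Programming Study*, 30:1–16, 1987.

[ČP16] Jernej Čopič and Clara Ponsatí. Optimal robust bilateral trade: Risk neutrality. *Journal of Economic Theory*, 163:276–287, 2016.

[FWVP24] Rupert Freeman, Jens Witkowski, Jennifer Wortman Vaughan, and David M. Pennock. An equivalence between fair division and wagering mechanisms. *Management Science*, 70:6704–6723, 2024.

[GK80] Victor Guillemin and David Kazhdan. Some inverse spectral results for negatively curved 2-manifolds. *Topology*, 19:301–312, 1980.

[HH21] Martin Hagen and Ángel Hernando-Veciana. Multidimensional bargaining and posted prices. *Journal of Economic Theory*, 196, 2021.

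[HR87] Kathleen Hagerty and William Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42:94–107, 1987.

[KG04] D. Marc Kilgour and Yigal Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 1:108–113, 2004.

[LLV+15] Nicolas S. Lambert, John Langford, Jennifer Wortman Vaughan, Yiling Chen, Daniel M. Reeves, Yoav Shoham, and David M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156:389–416, 2015.

[Mat95] Pertti Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[McC56] John McCarthy. Measures of the value of information. *Proceedings of the National Academy of Sciences*, 42:654–655, 1956.

[Roc70] R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[She06] Zhongmin Shen. Riemann–Finsler geometry with applications to information geometry. *Chinese Annals of Mathematics, Series B*, 27:73–94, 2006.

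[Vil09] Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.
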